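# A Multisector "AK Model": Classification of All Optimal Steady States and Stability of Balanced Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous time multisector AK model of Freni, Gozzi and Salvadori, with an irreducible input matrix, one consumption good and isoelastic utility. Their classification theorem covers the price supported steady states, provided that the consumption good is an input to itself and that idle goods decay at least as fast as employed ones. We drop the first proviso and weaken the second: storage need only yield less than the maximal growth rate. We then characterize all optimal steady states, supported or not, by a finite linear system. We also prove a precise form of their conjecture that unsupported steady states are irrelevant to paths starting from positive stocks. Finally we study stability in the low discount regime, where the steady state operates every process. Under a nondegeneracy condition on the eigenvalues of the input matrix, which may be singular, we find the exact range of discount rates for which this steady state is locally asymptotically stable. Under the same condition it is globally attracting for discount rates near the lowest admissible one. Without the condition, optimal cycles can exist throughout the regime.

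**Key words:** Endogenous growth, AK model, mixed constraints, steady states, turnpike, optimal cycles.

## 1 Introduction

In the AK model a single good reproduces itself at a constant rate. Freni, Gozzi and Salvadori [7] replace this good by $n$ commodities, each produced by one linear process. Their main theorem [7, Theorem 6.11] sorts the price supported steady states into three regimes, according to the size of the discount rate.

That theorem leaves three matters open. First, it assumes that the consumption good enters its own production and that leaving a good idle never conserves it better than employing it. Second, it omits the optimal steady states that have no price support. Two examples of these are given in [7, Appendix D], and it is conjectured in [7, Remark 6.6] that they are irrelevant to paths with positive initial stocks. Third, it says nothing about stability. As explained in [7, Section 6], nonsmoothness and the absence of strict concavity put even local stability beyond the known theorems.

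Under the assumptions of Subsection 2.2, this paper provides:

- a necessary and sufficient condition for a steady state to be optimal, another for it to be price supported, and the resulting classification (Theorem 4.1);
- a proof that an unsupported optimal steady state is never the limit of an optimal path from positive stocks (Theorem 4.3);
- for the first regime, under a spectral nondegeneracy condition, the exact threshold of local stability and a global convergence theorem for low discount rates (Theorem 5.2).

The later papers [9] and [6] develop existence and optimality conditions for more general linear technologies. Steady states are also discussed in [8], which I cite from memory; no novelty is claimed here for the three price supported regimes. Turnpike theorems for discrete time versions of the model are in [1], [5] and [12]. For unbounded growth with nonsmooth technologies, Jensen [10] proves that optimal paths eventually stay near a balanced path when discounting is weak. Theorem 5.2 gives convergence to the path itself, in continuous time, together with the discount rate at which local stability is lost. Convergence in an AK model on networks is studied in [3], but there the planner does not allocate stocks among processes.

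Several ideas are borrowed. The opposition between price modes and quantity modes goes back to Jorgenson [11], and optimal cycles in smooth multisector models to Benhabib and Nishimura [2]. We use the value loss method of [4] and [13], and Scheinkman's scheme [14] of a visit lemma followed by local stability. The additional ingredient is a cutoff estimate, in the spirit of Caccioppoli's inequality. It shows that idle stocks and operating losses die out rapidly near the steady state, with no smoothness of the Hamiltonian.

Section 2 describes the model and Section 3 states the optimality conditions. Section 4 classifies the steady states and Section 5 treats stability. The longer proofs are in Appendices A, B and C.

## 2 The Model

### 2.1 The equation for the stock and the control problem

Quantities are row vectors and prices are column vectors. Subscripts denote components, and $e_j$ is the $j$-th unit row. Row $i$ of the $n\times n$ matrix $A=(a_{ij})$ lists the stocks required by process $i$, which produces commodity $i$. Let $s$ be the stocks, $x$ the intensities, $z$ the idle stocks and $c$ the consumption of commodity 1. A path is *admissible* from $\bar s\ge0$ if $x,z,c$ are nonnegative and locally integrable and

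$$s=xA+z,\qquad \dot s=x-\delta_x\,xA-\delta_z z-ce_1,\qquad s(0)=\bar s .$$

It is *optimal* if it gives a finite maximum to $U=\int_0^\infty e^{-\rho t}u_\sigma(c)\,dt$. Here $\sigma>0$, $u_\sigma(c)=c^{1-\sigma}/(1-\sigma)$ for $\sigma\ne1$, and $u_1=\log$. The value function is denoted by $V$.

### 2.2 Main assumptions

**Assumption 2.1** *$A$ is nonnegative and irreducible, with Perron–Frobenius root $1/R>0$.*

Let $v^*>0$ and $\ell>0$ be the right and left Perron vectors, with $v_1^*=1$ and $\ell v^*=1$.

**Assumption 2.2** *$\delta_x\le R$, $\ \rho>(1-\sigma)(R-\delta_x)$, and $\delta:=\delta_x-\delta_z<R$.*

These assumptions hold throughout. Assumption 2.1 and the first two inequalities are Assumptions 2.2, 2.3 and 2.7 of [7]. Under them an optimal path exists from every $\bar s>0$ [7, Theorem 3.1]. The inequality $\delta<R$ replaces the requirement $\delta\le0$ of [7]. We do not assume $a_{11}>0$, and we read $1/a_{11}$ as $+\infty$ when $a_{11}=0$.

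Multiplying all quantities by $e^{\delta_xt}$ reduces the problem to the case $\delta_x=0$, with $\rho+(1-\sigma)\delta_x$ in place of $\rho$. **We use this normalization from now on.** Thus

$$s=xA+z,\qquad \dot s=x+\delta z-ce_1,\qquad \rho>(1-\sigma)R. \tag{1}$$

A growth rate $\gamma$ below corresponds to $g=\gamma-\delta_x$ in [7].

## 3 Optimality Conditions

Given $\bar s$, let $K_0$ be its support, and let $K_{m+1}$ consist of $K_m$ and all $i$ such that row $i$ of $A$ is supported in $K_m$. The commodities in $K=\bigcup K_m$ are *accessible*. The processes whose rows are supported in $K$ are *usable*, and they form a set $\mathcal U(\bar s)\subseteq K$. Write $\mathcal N=\{1,\dots,n\}$. If $\bar s>0$, then $\mathcal U(\bar s)=\mathcal N$.

**Definition 3.1** *Let $\mathcal J\subseteq\mathcal N$. A* price system for $\mathcal J$ *along an admissible path is a right continuous function $p:(0,\infty)\to\mathbb R^n_+$ of locally bounded variation such that the measures*

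$$q=-dp-\delta p\,dt,\qquad w=-A\,dp-p\,dt \tag{2}$$

*satisfy $q\ge0$ and $w_i\ge0$ for $i\in\mathcal J$, and such that*

$$p_1=e^{-\rho t}c^{-\sigma}\ \text{ a.e.},\qquad s(t)p(t)=\int_t^\infty p_1c\,dr<\infty. \tag{3}$$

Here $p$ is the vector of present value prices, $q$ that of rentals, and $w$ that of the losses per unit of intensity. For any admissible path, (1) and (2) give

$$d(sp)=-p_1c\,dt-xw-zq, \tag{4}$$

provided that $p$ is locally Lipschitz or $x$ is continuous.

**Theorem 3.2** *(i) On every admissible path, $x_i=0$ a.e. for $i\notin\mathcal U(\bar s)$.*

*(ii) If commodity 1 is accessible, every optimal path has a price system for $\mathcal U(\bar s)$.*

*(iii) An admissible path with finite utility is optimal if it has a price system for $\mathcal U(\bar s)$ that is locally Lipschitz on $[0,\infty)$. If this is a price system for $\mathcal N$, then $e^{\rho t}p(t)$ is also a supergradient of $V$ at $s(t)$.*

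**Proof.** See Appendix A. ∎

We always take the version of $c$ for which (3) holds at every $t$. If $\bar s>0$, then $p$ is bounded near $0$ by (3), and $e^{\delta t}p$ is nonincreasing, so we may set $p(0)=p(0+)$.

## 4 Steady state solutions

### 4.1 Definitions

A *steady state* is an admissible path with $x(t)=e^{\gamma t}x$ and $c(t)=e^{\gamma t}c$, where $c>0$. We put

$$\theta=\rho+\sigma\gamma,\qquad h=x(I-\gamma A)-ce_1 .$$

Thus $\theta-\delta_x$ is the rate of profit. By (1),

$$e^{-\delta t}z(t)=z(0)+h\int_0^te^{(\gamma-\delta)r}dr. \tag{5}$$

Hence each $z_j$ either vanishes identically or is positive for all $t>0$.

In our notation, a steady state is *price supported* in the sense of [7, Definition 6.4] if it has a locally Lipschitz price system for $\mathcal N$ such that $e^{\rho t}p(t)$ is a supergradient of $V$ at $s(t)$. (In [7] the sign $p\ge0$ follows from the monotonicity of $V$.)

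For $\mathcal J\subseteq\mathcal N$, consider the following linear system in $v\in\mathbb R^n$:

$$v\ge0,\qquad v_1=1,\qquad v_i\le\theta(Av)_i\ \ (i\in\mathcal J),\qquad(\theta-\gamma)\,\bar sv=c. \tag{$S_{\mathcal J}$}$$

### 4.2 The classification theorem

**Theorem 4.1** *Consider a steady state with initial stock $\bar s\ge0$, and let $\mathcal U=\mathcal U(\bar s)$.*

*(a) It is optimal if and only if $\theta>\gamma$, $\theta\ge\delta$ and $(S_{\mathcal U})$ has a solution.*

*(b) It is price supported if and only if $\theta>\gamma$, $\theta\ge\delta$ and $(S_{\mathcal N})$ has a solution. In that case $\theta\ge R$.*

*(c) Let $\delta\le0$. Then it is optimal if and only if it is of one of the following types.*

1. *$0<\gamma<R$, $\ \theta=R$, $\ x=ce_1(I-\gamma A)^{-1}$ and $\bar s=xA$.*
2. *$\gamma=0$, $\ \theta=\rho>\max(\delta,0)$ and $(S_{\mathcal U})$ has a solution. This forces $x_1=c$ and $\rho\le1/a_{11}$.*
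3. *$\gamma<0$, $\ a_{11}>0$, $\ \theta=1/a_{11}$, $\ x_1=c/(1-\gamma a_{11})$ and $\bar s_1=a_{11}x_1$.*
4. *$\gamma<\theta\le0$, $\ 1\notin\mathcal U$ and $c=(\theta-\gamma)\bar s_1$. Moreover, either $\theta=0$, or $\theta=\delta<0$ and no usable process has commodity 1 as an input.*

*Types 1 and 3 are always price supported, and type 4 never is. Price supported steady states of types 1, 2, 3 exist exactly when $\rho<R$, $\ R\le\rho\le1/a_{11}$, $\ \rho>1/a_{11}$, respectively.*

*(d) Let $\delta>0$. An optimal steady state that is not of type 1, 2 or 3 satisfies one of the following: $\theta=\delta$; or $0<\gamma<\delta$ and $1/\theta$ is the spectral radius of a principal submatrix of $A$ containing $a_{11}$.*

We use the following fact. A finite system of linear equations and inequalities in $v\ge0$ is solvable if it can be satisfied with arbitrarily small errors. This holds because finitely generated cones are closed.

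**Proof.** *Sufficiency in (a) and (b).* Let $\theta>\gamma$ and $\theta\ge\delta$, and let $v$ satisfy the first three conditions of $(S_{\mathcal U})$. Integrating (4) with $p=e^{-\theta t}v$ gives

$$\bar sv=\frac c{\theta-\gamma}+\int_0^\infty e^{-\theta t}\big[x(t)(\theta A-I)v+(\theta-\delta)z(t)v\big]dt+\lim_{t\to\infty}e^{-\theta t}s(t)v. \tag{6}$$

All the terms are nonnegative, so $(\theta-\gamma)\bar sv\ge c$. If equality holds, the limit is zero and

$$x_i>0\ \Rightarrow\ v_i=\theta(Av)_i,\qquad(\theta-\delta)z(t)v=0. \tag{7}$$

Then $c^{-\sigma}e^{-\theta t}v$ is a price system. Utility is finite because $\rho-(1-\sigma)\gamma=\theta-\gamma>0$. So Theorem 3.2(iii) applies.

*Necessity in (a) and (b).* Let $p$ be a price system for $\mathcal J=\mathcal U$ (from Theorem 3.2) or for $\mathcal J=\mathcal N$. Rescale it so that $p_1=e^{-\theta t}$. Then $q_1\ge0$ gives $\theta\ge\delta$, while (3) gives $\theta>\gamma$ and

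$$s(t)p(t)=c\,e^{(\gamma-\theta)t}/(\theta-\gamma).$$

Comparing (3) with (4), we get $zq=0$.

Suppose $z_j\not\equiv0$. Then $q_j=0$, so $p_j$ is a multiple of $e^{-\delta t}$. Since $sp\to0$, either $p_j\equiv0$ or $e^{-\delta t}z_j(t)\to0$. By (5), the latter forces $\gamma<\delta$ and $z_j(t)=e^{\gamma t}z_j(0)$. In all cases, therefore, $s(t)p(t)=e^{\gamma t}\bar sp(t)$.

It follows that $Y=e^{\theta t}p$ satisfies $Y\ge0$, $Y_1=1$ and $(\theta-\gamma)\bar sY=c$ at every time. For $i\in\mathcal J$, integrating $e^{\theta t}w_i\ge0$ over $(1,T]$ gives

$$\int_1^T(\theta AY-Y)_i\,dt\ \ge\ (AY(T)-AY(1))_i\ \ge\ -(AY(1))_i .$$

So the mean of $Y$ over $[1,T]$ solves $(S_{\mathcal J})$ up to an error $O(1/T)$, and $(S_{\mathcal J})$ is solvable. If $\mathcal J=\mathcal N$, multiplying $v\le\theta Av$ by $\ell$ gives $\theta\ge R$.

*Proof of (c) and (d).* Let $v$ solve $(S_{\mathcal U})$, and let $P$ be its support. If $\theta>\delta$, then (7) and (5) give

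$$z_j\equiv0,\qquad x_j=\gamma(xA)_j+c\,\mathbf 1_{\{j=1\}}\qquad(j\in P). \tag{8}$$

Suppose first that $\theta>\max(\delta,0)$. There are three cases.

- *$\gamma>0$.* Let $Q=\{j\in P:x_j>0\}$. By (8), $1\in Q$. Also by (8), if $i\in Q$, $j\in P$ and $a_{ij}>0$, then $j\in Q$. Hence (7) reads $v_Q=\theta A_{QQ}v_Q$ with $v_Q>0$, so $1/\theta$ is the spectral radius of $A_{QQ}$. If moreover $\gamma\ge\delta$, then (5) forces $h\ge0$, and $x>0$ by irreducibility. Then $v=\theta Av$, so $\theta=R$ and $v=v^*$. By (8) we have type 1.

- *$\gamma=0$.* By (8), $x_1=c$. By (7), $1=\rho(Av)_1\ge\rho a_{11}$. This is type 2.

- *$\gamma<0$.* For $j\in P\setminus\{1\}$, (8) gives $x_j=(xA)_j=0$. An operated process $i\ne1$ thus has $v_i=0$, hence $(Av)_i=0$ by (7), hence $a_{i1}=0$. So $x_1(1-\gamma a_{11})=c$ and $\bar s_1=a_{11}x_1$. The identity $xv=\theta xAv$ now reads $x_1=\theta a_{11}x_1$. This is type 3.

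If $\delta>0$, the only other possibility is $\theta=\delta$. This proves (d).

Now let $\delta\le\theta\le0$. The inequalities in $(S_{\mathcal U})$ give $1\notin\mathcal U$. If $\theta<0$, they also give $a_{i1}=0$ for all $i\in\mathcal U$. In that case $x_1=(xA)_1=0$, so (8) fails at $j=1$, and $\theta=\delta$. Whether $\theta=0$ or $\theta<0$, the vector $e_1^T$ satisfies the first three conditions of $(S_{\mathcal U})$. By (6), $c\le(\theta-\gamma)\bar s_1\le(\theta-\gamma)\bar sv=c$. This is type 4.

Conversely, $v^*$ solves $(S_{\mathcal N})$ for type 1. The vector $e_1^T$ solves $(S_{\mathcal N})$ for type 3 and $(S_{\mathcal U})$ for type 4. Type 4 is unsupported because $\theta<R$.

The stated ranges of $\rho$ are necessary, by $\theta=\rho+\sigma\gamma$ and, for type 2, by $\theta\ge R$. In its range, type 1 is realized by its formula. Types 2 and 3 are realized by $x=x_1e_1$ and $\bar s=xA$, which give $h\ge0$ and $z(0)=0$. It remains to support this type 2 state. Choose $\alpha\in[0,1]$ with $\rho\big(a_{11}+\alpha(1/R-a_{11})\big)=1$, and set $v=\alpha v^*+(1-\alpha)e_1^T$. Then $\rho(Av)_1=1$ and $\rho(Av)_j\ge\alpha\rho v_j^*/R\ge v_j$ for $j\neq1$. So $v$ solves $(S_{\mathcal N})$. ∎

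**Remark 4.2** If every commodity is accessible, optimality and price support coincide. If $\delta\le0$, the growth rate of supported steady states is unique, as in [7], now also when $a_{11}=0$.

This uniqueness can fail when $\delta>0$. Let $n\ge2$ and $a_{11}>0$, and take $\rho\ge R$ so close to $1/a_{11}$ that $\gamma=(1/a_{11}-\rho)/\sigma\in(0,\delta)$. Take $x=ce_1/(1-\gamma a_{11})$, with $z_1(0)=0$ and large idle stocks of the other goods. By (5) this steady state is admissible, and $e_1^T$ supports it. It coexists with the supported type 2 state constructed above.

### 4.3 Steady states without price support

The next result makes the conjecture of [7, Remark 6.6] precise and proves it. Its hypothesis is weaker than convergence of the shifted and rescaled path to the steady state.

**Theorem 4.3** *Let $(s,x,c)$ be an optimal path with $s(0)>0$. Consider an optimal steady state with growth rate $\gamma$, initial consumption $1$ and initial stock $\hat s$. Suppose that, as $t\to\infty$,*

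$$\frac{c(t+r)}{c(t)}\to e^{\gamma r}\ \text{ locally uniformly in }r\ge0,\qquad\liminf\frac{s_j(t)}{c(t)}\ge\hat s_j\ \text{ for all }j.$$

*Then the steady state is price supported.*

**Proof.** See Appendix B. ∎

## 5 Stability of balanced growth

### 5.1 The stability theorem

In this section $(1-\sigma)R<\rho<R$, and we study the steady state of type 1. Put

$$\gamma=\frac{R-\rho}\sigma,\qquad\beta=R-\gamma,\qquad x^*=\beta e_1(I-\gamma A)^{-1},\qquad k^*=x^*A .$$

Then $k^*v^*=1$. As $\gamma\uparrow R$, we have $x^*\to R\ell$ and $k^*\to\ell$. Define the cones

$$\mathcal C_\eta=\{s\ge0,\ s\neq0:\ |s/(sv^*)-k^*|\le\eta\}.$$

**Definition 5.1** *A path* converges *if $e^{-\gamma t}(s(t),c(t))\to a(k^*,\beta)$ for some $a>0$. The steady state is* asymptotically stable *if for every $\eta>0$ there is $\varepsilon>0$ such that every optimal path starting in $\mathcal C_\varepsilon$ stays in $\mathcal C_\eta$ and converges. An* optimal cycle *is an optimal path for which $e^{-\gamma t}(s(t),c(t))$ is periodic and not constant.*

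Let $\Sigma$ be the set of reciprocals of the eigenvalues of $A$ other than $0$ and $1/R$. We call $A$ *nondegenerate* if no $\nu\in\Sigma$ has $\operatorname{Re}\nu=R$. Equivalently, no eigenvalue other than $0$ and $1/R$ lies on the circle with diameter $[0,1/R]$. Set

$$\gamma_*=\max\big(\{0\}\cup\{\operatorname{Re}\nu:\ \nu\in\Sigma,\ \operatorname{Re}\nu<R\}\big),\qquad\rho_*=R-\sigma\gamma_* .$$

**Theorem 5.2** *Let $(1-\sigma)R<\rho<R$.*

*(a) If $A$ is nondegenerate, the steady state is asymptotically stable if and only if $\rho<\rho_*$. If $\rho=\rho_*$, every cone $\mathcal C_\varepsilon$ contains optimal cycles. If $\rho>\rho_*$, there are $\eta>0$ and initial stocks arbitrarily close to $k^*$ from which every optimal path leaves $\mathcal C_\eta$.*

*(b) If $A$ is nondegenerate, there is $\rho_0>(1-\sigma)R$, depending only on $A,\delta,\sigma$, such that for $\rho<\rho_0$ every optimal path from every $\bar s>0$ converges.*

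*(c) Suppose that $A\xi=\xi/\nu$ for some $\nu\in\Sigma$ with $\operatorname{Re}\nu=R$ and some vector $\xi$ with $\xi_1\ne0$. Then, for every $\rho$ in the regime, every cone $\mathcal C_\varepsilon$ contains optimal cycles.*

**Proof.** See Appendix C. ∎

### 5.2 Interpretation

When all stocks are employed and all processes break even, each $\nu\in\Sigma$ carries a mode $e^{(\nu-\gamma)t}$ of relative quantities and a mode $e^{(R-\nu)t}$ of relative prices. If $\operatorname{Re}\nu<\gamma$, the disproportion in quantities disappears by itself. If $\operatorname{Re}\nu>R$, it grows so fast that the planner corrects it early. If $\gamma<\operatorname{Re}\nu<R$, it grows more slowly than the effective discount rate $\beta$, and postponing the correction pays.

If $A$ has only real eigenvalues, as it does for $n=2$, then it is nondegenerate and $\gamma_*=0$. The steady state is then asymptotically stable in the whole regime.

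Three sectors suffice for instability, even under all the assumptions of [7]. Take $\sigma=1$, $\delta_x=\delta_z=0$ and

$$A=\begin{pmatrix}a&1-a&0\\0&a&1-a\\1-a&0&a\end{pmatrix},\qquad 0<a<1 .$$

Then $R=1$, and both elements of $\Sigma$ have real part $(3a-1)/(2-6a+6a^2)$. For $a=2/5$, the steady state is asymptotically stable exactly when $\rho<9/14$. For $a=1/2$, part (c) gives optimal cycles for every $\rho\in(0,1)$. So a low discount rate does not by itself ensure a local turnpike.

Three questions are not settled here:

- whether (b) extends to all $\rho<\rho_*$;
- the stability of the steady states with $\rho\ge R$;
- the degenerate case not covered by (c).

## A Proof of the optimality conditions

**Proof of (i).** Let $S=\sum_{j\notin K}s_j$. Every process $i\notin\mathcal U(\bar s)$, and in particular every $i\notin K$, needs a commodity outside $K$. Hence $x_i\le CS$ for such $i$, and $\dot S\le CS$. Since $S(0)=0$, we get $S\equiv0$, and (i) follows.

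**Proof of (ii).** *Step 1: a path with idle stocks of all accessible goods.* We construct by induction admissible paths with $c=0$ and

$$e^{-\delta t}z_j(t)\ge\alpha_m\min(t,1)^m\qquad(j\in K_m),$$

where $\alpha_m>0$. For $m=0$ take $x=0$. Given the $m$-th path, add the intensity $\varepsilon e^{\delta t}t^m(1-t)^+$ to each process in $K_{m+1}\setminus K_m$. These processes use only goods in $K_m$. For $j\in K_m$, the quantity $e^{-\delta t}z_j$ changes by at most $C\varepsilon\min(t,1)^m$. For $j\in K_{m+1}\setminus K_m$, it increases by $\varepsilon\int_0^tr^m(1-r)^+dr$. A small $\varepsilon$ completes the induction.

*Step 2: a multiplier.* Let $X$ be the space of integrable functions $f:(0,\infty)\to\mathbb R^K$ with compact support. Let $\Phi(f)$ be the supremum of $U$ over paths from $\bar s$ that have finite utility, use only usable processes, and satisfy (1) with $f$ added to $\dot s$. The function $\Phi$ is concave, and $\Phi(0)$ is the optimal utility.

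The average of the optimal path and the final path of Step 1 has finite utility. For each $f\in X$, its idle stocks can absorb $\varepsilon f$ when $|\varepsilon|$ is small. So $\Phi(\varepsilon f)>-\infty$ for such $\varepsilon$. By the Hahn–Banach theorem there is a linear functional $L$ on $X$ with $\Phi\le\Phi(0)+L$.

A nonnegative $f$ can be left idle, so $L$ is positive. A positive linear functional on $L^1$ of a compact interval is continuous. Hence $L(f)=\int fp\,dt$ for a locally bounded $p\ge0$. Set $p_j=0$ for $j\notin K$.

*Step 3: variations.* Let $\varphi\ge0$ be smooth with compact support in $(0,\infty)$. We perturb the optimal path in four ways.

- Adding $\varphi$ to $z_j$, for $j\in K$, requires $f=(\dot\varphi-\delta\varphi)e_j$ and leaves utility unchanged. So $L(f)\ge0$, which says that $q_j\ge0$. In particular $p$ has a right continuous version of locally bounded variation.

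- Adding $\varphi$ to $x_i$, for $i\in\mathcal U(\bar s)$, requires $f=\dot\varphi e_iA-\varphi e_i$. This gives $w_i\ge0$.

- Changing $c$ to $c'$ on a compact set requires $f=(c'-c)e_1$. So, for almost every $t$, $c(t)$ maximizes $e^{-\rho t}u_\sigma(c')-p_1(t)c'$ over $c'$. This is the first part of (3).

- Multiplying the whole path by $1+\varepsilon\chi$, where $\chi(t)=\int_0^t\varphi$, requires $f=\varepsilon\varphi s$. Differentiating at $\varepsilon=0$ from both sides gives $\int\chi e^{-\rho t}c^{1-\sigma}dt=\int\varphi\,sp\,dt$. The left side is finite, because $U$ is finite and, when $\sigma=1$, $\rho>0$. This is the second part of (3).

**Proof of (iii).** By (i) and (4), any admissible consumption $c'$ satisfies $\int p_1c'\le\bar sp(0)=\int p_1c$. By concavity and (3), $U(c')-U(c)\le\int p_1(c'-c)\le0$. If $w\ge0$ for all processes, the same argument applies to any other initial stock $s'$ and gives $V(s')\le V(\bar s)+(s'-\bar s)p(0)$. It can be repeated from any time $t$. ∎

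## B Proof of Theorem 4.3

By Theorem 4.1(a), the steady state has $\theta>\gamma$ and $\theta\ge\delta$. Put $M=1/(\theta-\gamma)$. By Theorem 4.1(b) and (6), it suffices to solve the following system for $\theta'=\theta$:

$$v\ge0,\qquad v_1\ge1,\qquad v\le\theta'Av,\qquad\hat sv\le M. \tag{9}$$

Indeed, a solution can be scaled down so that $v_1=1$, and then (6) forces $\hat sv=M$.

Let $p$ be a price system for $\mathcal N$ along the given path, and let $Y=p/p_1$. By (3), $p_1(t+r)/p_1(t)\to e^{-\theta r}$ locally uniformly in $r$. Since $\ell w\ge0$, we have $\ell p(t)\le Ce^{-Rt}$. Hence $\theta\ge R>0$.

*Step 1: (9) is solvable for every $\theta'>\theta$.* Let $F=p_1c$. The ratio $F(t+r)/F(t)$ tends to $e^{-(\theta-\gamma)r}$ locally uniformly. It is therefore at most $Ce^{-(\theta-\gamma)r/2}$ for all $r\ge0$ once $t$ is large. By (3) and dominated convergence, $s(t)Y(t)/c(t)\to M$. Since $Y\ge0$, we get $\limsup\hat sY(t)\le M$.

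Choose $D>0$ and $\varepsilon>0$ with $(1-\varepsilon)\int_0^De^{-\theta r}dr\ge1/\theta'$. From $w\ge0$ we have $Ap(t)\ge\int_t^{t+D}p\,dr$. Thus there is $T_0$ such that

$$AY(t)\ge(1-\varepsilon)\int_0^De^{-\theta r}Y(t+r)\,dr\qquad(t\ge T_0).$$

Integrating in $t$ gives $\theta'A\int_{T_0}^TY\ge\int_{T_0+D}^TY$. So the means of $Y$ over $[T_0,T]$ solve (9) with errors that vanish as $T\to\infty$, and (9) is solvable.

*Step 2: passage to $\theta'=\theta$.* The solutions found in Step 1 need not be bounded, so we argue by duality. If (9) has no solution at $\theta$, Farkas' lemma gives a row $\xi\ge0$ and a number $\alpha\ge0$ with

$$\xi+\alpha\hat s\ge\theta\xi A+e_1,\qquad\alpha M<1. \tag{10}$$

Let $Z=\{j:\hat s_j=0\}$. Define $\xi(\theta')$ to agree with $\xi$ outside $Z$, and on $Z$ put

$$\xi(\theta')_Z=\big(\theta'\xi_{Z^c}A_{Z^cZ}+(e_1)_Z\big)\sum_{m\ge0}(\theta'A_{ZZ})^m,$$

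where the row is multiplied into the series term by term. At $\theta'=\theta$, (10) bounds the partial sums by $\xi_Z$. Each scalar series that occurs with a nonzero coefficient is thus the Taylor series of a rational function, absolutely convergent at $\theta$. Such a function has no pole in the closed disc of radius $\theta$. Hence $\xi(\theta')$ is finite and continuous near $\theta$, and $\xi(\theta)\le\xi$.

Pick $\alpha'>\alpha$ with $\alpha'M<1$. For $\theta'$ slightly above $\theta$,

$$\xi(\theta')+\alpha'\hat s\ge\theta'\xi(\theta')A+e_1 .$$

This holds with equality on $Z$, and by continuity outside $Z$. Multiplying by a solution of (9) at $\theta'$ gives $\alpha'M\ge1$, a contradiction. ∎

## C Proof of the stability theorem

Fix $\gamma_0\in(0,R)$ and let $\gamma\in[\gamma_0,R)$. Constants $C$ and terms $O(\cdot)$ are uniform in this range. The components of $x^*$ and $k^*$ are bounded above and away from zero there.

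### C.1 Detrended variables and value losses

Take an optimal path with $\bar s>0$ and a price system for it. Put

$$k=e^{-\gamma t}s,\qquad b=e^{-\gamma t}c/\beta,\qquad y=\beta^\sigma e^{Rt}p .$$

We keep the letters $x,z$ and $q,w$ for the correspondingly rescaled objects. Then

$$k=xA+z,\qquad\dot k=x-\gamma k+\delta z-\beta be_1, \tag{11}$$

$$q=(R-\delta)y\,dt-dy\ge0,\qquad w=A(Ry\,dt-dy)-y\,dt\ge0,\qquad y_1=b^{-\sigma}, \tag{12}$$

$$k(t)y(t)=\int_t^\infty\beta e^{-\beta(r-t)}b^{1-\sigma}dr. \tag{13}$$

The problem is invariant under time shifts, and under multiplying quantities by $a>0$ and prices by $a^{-\sigma}$. Wealth $W=kv^*$ and the price level $m=\ell y$ satisfy

$$\dot W=\beta(W-b)-(R-\delta)zv^*,\qquad dm=-R\,\ell w. \tag{14}$$

Let $\Pi_0$ be the spectral projection of $A$ for the eigenvalue $0$, which is zero if $A$ is invertible. Let $\Pi=I-\Pi_0-v^*\ell$, and let $B$ be the inverse of $A$ on the range of $\Pi$, extended by zero. Then

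$$y=mv^*+\Pi y+\Pi_0y,\qquad d(\Pi y)=(R-B)\Pi y\,dt-Bw. \tag{15}$$

A *reference path* on an interval is a smooth solution $(k^\circ,x^\circ,b^\circ,y^\circ)$ of (11) and (12) with $z^\circ=0$, $w^\circ=0$, $x^\circ>0$, $y^\circ>0$ and rental density $q^\circ>0$. The constants $(ak^*,ax^*,a,a^{-\sigma}v^*)$ form one. With $\kappa=k-k^\circ$, (11) gives

$$(\dot\kappa+\gamma\kappa)A=\kappa-z(I-\delta A)-\beta(b-b^\circ)e_1A. \tag{16}$$

We call $(\dot\kappa+\gamma\kappa)A=\kappa$ the *free equation*. Its solutions have $\kappa\Pi_0=0$, by nilpotency, and are determined by their value at one time. They are sums of a multiple of $e^{\beta t}\ell$ and of polynomials times $e^{(\nu-\gamma)t}$, with $\nu\in\Sigma$.

We shall use the following compactness property.

**(K)** *Consider a sequence of paths with $k$ locally bounded, and with $\gamma$ and numbers $a\ge0$ converging. Suppose that $z\to0$ and $\beta(b-a)\to0$ in $L^1_{\rm loc}$. Then a subsequence of $k-ak^*$ converges locally uniformly to a solution of the limiting free equation.*

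Indeed, $x\le C|k|$ componentwise, so (11) gives equicontinuity, and we can pass to the limit in (16).

From (11), (12) and (13) we obtain

$$\begin{aligned}d(ky)&=\beta(ky-by_1)\,dt, & d(k^\circ y)&=\beta(k^\circ y-b^\circ y_1)\,dt-x^\circ w,\\ d(k^\circ y^\circ)&=\beta(k^\circ y^\circ-b^\circ y_1^\circ)\,dt, & d(ky^\circ)&=\beta(ky^\circ-by_1^\circ)\,dt-zq^\circ dt .\end{aligned}$$

Hence $\Delta=(k-k^\circ)(y-y^\circ)$ satisfies

$$d\Delta-\beta\Delta\,dt=x^\circ w+zq^\circ dt+\beta(b-b^\circ)\big((b^\circ)^{-\sigma}-b^{-\sigma}\big)dt, \tag{17}$$

and the three terms on the right are nonnegative. For the constant reference path of size $a$, denote the right side by $dL_a$. In that case $\Delta\le ky+a^{1-\sigma}$, and $e^{-\beta t}ky\to0$ by (13). So

$$\int_{(t,\infty)}e^{-\beta(r-t)}dL_a\le-\big(k(t)-ak^*\big)\big(y(t)-a^{-\sigma}v^*\big). \tag{18}$$

For an interval $J$, write $\Lambda(J)=|w|(J)+\int_J|z|\,dt$.

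**Lemma C.1** *If $\eta$ is small and $k(t)\in\mathcal C_\eta$, then $W(t)^\sigma k^*y(t)=1+O(\eta)$. After rescaling so that $W(t)=1$, we have $\int_{(t,\infty)}e^{-\beta(r-t)}dL_1\le C\eta$.*

**Proof.** Take $t=0$ and $W(0)=1$. By (14), $\int_0^\infty\beta e^{-\beta r}b\,dr\le1$. Since $k(0)\ge(1-C\eta)k^*$, the constant consumption $b=1-C\eta$ is feasible. Optimality and Jensen's inequality give

$$u_\sigma(1-C\eta)\le\int_0^\infty\beta e^{-\beta r}u_\sigma(b)\,dr\le u_\sigma(1).$$

By (13), $k(0)y(0)=1+O(\eta)$; for $\sigma=1$ this is immediate. Since $y\ge0$, also $k^*y(0)=1+O(\eta)$, and $y(0)$ is bounded. Now apply (18). ∎

The next lemma handles singular matrices. It is what makes the right side of (17) controllable by a small multiple of $\Lambda$.

**Lemma C.2** *Let $\psi$ be smooth, with compact support in the interior of a bounded interval $J$. For any reference path on $J$,*

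$$\Big|\int\psi\,\kappa\,\Pi_0y\,dt\Big|\le C_\psi\big(\sup_J|\kappa|+\sup_J|\Pi_0y|\big)\Lambda(J),$$

*where $C_\psi$ depends on $\psi$ only through a bound on its $C^n$ norm.*

**Proof.** Let $N=A\Pi_0$. Split the space of rows of the form $g\Pi_0$ into cyclic subspaces for right multiplication by $N$. In a summand with generator $g$, a nonzero component of $e_1\Pi_0$ has the form $gN^{l}f(N)$, with $f$ a polynomial and $f(0)\ne0$. Replacing $g$ by $gf(N)$, we may assume that this component is $gN^l$. If the component is zero, take $l=0$.

Define a matrix $H$ by $(gN^i)H=(l-i)gN^i$ on each summand, and by zero on the complementary spectral subspace. Then $e_1H=0$ and $NH=(H-I)N$. For $j\ge0$ set

$$G_j=\binom HjN^j\Pi_0,\qquad M_j=\binom{H+I}{j+1}N^j\Pi_0,\qquad M_j'=\binom H{j+1}N^j\Pi_0,$$

where binomial coefficients are read as polynomials. Then $G_0=\Pi_0$, $G_n=0$, and

$$AM_j=M_j'A=G_{j+1},\qquad M_j-M_j'=G_j,\qquad e_1G_{j+1}=0 .$$

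By (16) and (12),

$$d(\kappa G_{j+1}y)=\big[\beta\kappa G_{j+1}y+\kappa G_jy-z(I-\delta A)M_jy\big]dt-\kappa M_j'w .$$

The consumption term has dropped out because $e_1G_{j+1}=0$. Integrating against $\psi$, we get

$$\int\psi\,\kappa G_jy\,dt=-\int(\dot\psi+\beta\psi)\,\kappa G_{j+1}y\,dt+\int\psi\,z(I-\delta A)M_jy\,dt+\int\psi\,\kappa M_j'w .$$

Since $M_j=M_j\Pi_0$, the last two integrals obey the stated bound. Iterate from $j=0$ to $j=n-1$, replacing $\psi$ by $\dot\psi+\beta\psi$ at each step. ∎

### C.2 Paths that remain near the steady state

**Proposition C.3** *Let $A$ be nondegenerate. There are $\eta_0>0$ and $T$ with the following property. Suppose that $m(0)=1$ and $k(t)\in\mathcal C_{\eta_0}$ for $0\le t\le\tau$, where $\tau\le\infty$. Then $m$ and $W$ are bounded above and away from zero on this interval, and*

$$\Lambda((t,t+1])\le C\big(e^{-2Rt}+e^{-2R(\tau-t)}\big)\qquad(0\le t\le\tau). \tag{19}$$

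*If $\tau=\infty$, then $y(t)\to m(\infty)v^*$ and*

$$\Lambda((0,\infty))\le C\,\Lambda((0,T]). \tag{20}$$

**Proof.** Suppose that $k$ stays in $\mathcal C_\eta$ up to time $\tau$. Let $\lambda(t)$ be the value of $\Lambda((t,t+1])$ after rescaling so that $m(t)=1$. By Lemma C.1, $W^\sigma m$ is bounded above and away from zero, and $\lambda(t)\le C\eta$ for $t\le\tau$. By (14),

$$1\ge m(t+1)/m(t)\ge1-C\lambda(t). \tag{21}$$

*Step 1: for each $\omega>0$ there are $\eta\le\omega$ and an integer $T_0$ such that $|y/m-v^*|\le\omega$ on $[T_0,\tau-T_0]$.*

Otherwise, after shifting and rescaling, we get price paths on intervals exhausting $\mathbb R$, with $m(0)=1$, $|y(0)-v^*|>\omega$ and $|w|\to0$ on compact sets. Since $q\ge0$ and $\ell q=(R-\delta)m\,dt+R\ell w$, we have $|dy|\le C(m\,dt+|w|)$. So a subsequence converges locally uniformly to a Lipschitz function $y\ge0$ with $\ell y\equiv1$ and $A(Ry-\dot y)=y$.

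For this limit, $\Pi_0y=0$ by nilpotency. Moreover, $\Pi y$ is a bounded solution on $\mathbb R$ of $\dot f=(R-B)f$, and so it vanishes by nondegeneracy. Thus $y\equiv v^*$, a contradiction.

*Step 2: a cutoff estimate.* Let $i$ be an integer with $J=[i-1,i+2]\subseteq[T_0,\tau-T_0]$, and rescale so that $m(i-1)=1$. By Step 1, (21) and Lemma C.1, we have $y=v^*+O(\omega)$ and $k=k^*+O(\omega)$ on $J$. Define

$$y^\circ(t)=v^*+e^{(R-B)(t-i+1)}\Pi y(i-1),\qquad b^\circ=(y_1^\circ)^{-1/\sigma}.$$

Then $b^\circ-1=O(\omega)$ in $C^n(J)$. Next solve

$$x^\circ-\big(\tfrac d{dt}+\gamma\big)x^\circ A=\beta b^\circ e_1. \tag{22}$$

For $x^\circ(I-\Pi_0)$ this is a linear differential equation, which we start at $x^*(I-\Pi_0)$. The other component is

$$x^\circ\Pi_0=\beta\sum_{j<n}\big(\tfrac d{dt}+\gamma\big)^jb^\circ\,e_1A^j\Pi_0 .$$

So $x^\circ=x^*+O(\omega)$. For small $\omega$, setting $k^\circ=x^\circ A$ gives a reference path with $x^\circ$ and $q^\circ$ bounded away from zero.

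On $J$ we have $\kappa=O(\omega)$ and $\Pi_0y=O(\omega)$. By (14) and (15),

$$y-y^\circ=\Pi_0y+O\big(\Lambda((i-1,i+2])\big).$$

Take a smooth $\varphi\ge0$, supported in $(i-1,i+2)$ and equal to 1 on $[i,i+1]$. By (17) and Lemma C.2,

$$\Lambda((i,i+1])\le C\Big|\int(\dot\varphi+\beta\varphi)\Delta\,dt\Big|\le C\omega\,\Lambda((i-1,i+2]),$$

with $C$ independent of $\omega$. In view of (21), we can now fix $\omega$ so small that, for all such $i$,

$$\lambda(i)\le e^{-2R}\max\big(\lambda(i-1),\lambda(i+1)\big). \tag{23}$$

This fixes $T_0$ and $\eta_0=\eta$.

*Step 3: conclusion.* Iterate (23) until an end of its range is reached, and recall that $\lambda$ is bounded. This gives $\lambda(i)\le C(e^{-2Ri}+e^{-2R(\tau-i)})$ for all integers $0\le i\le\tau$. The sum of these numbers is bounded. So (21) keeps $m$ away from zero, and (19) follows.

If $\tau=\infty$, the iteration gives $\lambda(i)\le e^{-2R(i-T_0)}\lambda(T_0)$ for $i\ge T_0$. This is (20) with $T=T_0+1$. Since $\lambda(t)\to0$, the argument of Step 1 shows that $y/m\to v^*$. ∎

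### C.3 Local and global stability

In this subsection $A$ is nondegenerate and $\gamma_0>\gamma_*$.

**A path that stays in $\mathcal C_{\eta_0}$ converges.** By Proposition C.3, $k$ is bounded, $b\to a:=m(\infty)^{-1/\sigma}$, and $z$ is integrable. By (K), every limit of time shifts of $k-ak^*$ is a bounded solution on $\mathbb R$ of the free equation. Since $\beta>0$ and no $\nu\in\Sigma$ has real part $\gamma$, such a solution is zero. Hence $k\to ak^*$.

**Proposition C.4** *For each $\eta\in(0,\eta_0]$ there is $\varepsilon>0$, independent of $\gamma\in[\gamma_0,R)$, such that every optimal path starting in $\mathcal C_\varepsilon$ stays in $\mathcal C_\eta$.*

**Proof.** Suppose not. Then there is a sequence of optimal paths, starting in $\mathcal C_\varepsilon$ with $\varepsilon\to0$, for which $|k/W-k^*|$ first reaches $\eta$ at a time $\tau$. We omit the index of the sequence. Normalize $m(0)=1$, and pass to a subsequence along which $\gamma$ converges in $[\gamma_0,R]$.

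For $a$ in a compact subset of $(0,\infty)$ and any $\omega>0$,

$$|b-a|\le\omega+C_\omega(b-a)(a^{-\sigma}-b^{-\sigma}).$$

So if the discounted integral of $dL_a$ tends to zero, the discounted integrals of $|z|$ and $\beta|b-a|$ tend to zero as well.

*Case 1: $\tau$ is bounded along a subsequence.* Take $a=W(0)$. By Lemma C.1, $\int e^{-\beta t}dL_a\to0$. By (14), $k$ is locally bounded. By (K), $k-ak^*$ tends locally uniformly to a solution of the free equation that vanishes at time $0$, hence to zero. This contradicts the definition of $\tau$.

*Case 2: $\tau\to\infty$.* Choose $\alpha\in(0,R)$ such that every $\nu\in\Sigma$ has $\operatorname{Re}\nu>R+\alpha$ or $\operatorname{Re}\nu<\gamma_0-\alpha$. In (15), integrate the modes of the first kind forward from $0$ and those of the second kind backward from $\tau$. Since $y$ is bounded and $\beta\le R-\gamma_0$, (19) gives

$$|\Pi y(t)|+\Lambda((t,t+1])\le C\big(e^{-\alpha t}+e^{-(\beta+\alpha)(\tau-t)}\big)\qquad(0\le t\le\tau). \tag{24}$$

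Put $t_0=\tau-\sqrt\tau$ and $a=m(t_0)^{-1/\sigma}$. On $[t_0,t_0+1]$,

$$y-a^{-\sigma}v^*=\Pi_0y+O\big(|\Pi y(t_0)|+\Lambda((t_0,t_0+1])\big).$$

Average (18) over $t\in(t_0,t_0+1)$ against a smooth bump of integral one. Lemma C.2 and (24) then yield

$$\int_{(t_0+1,\infty)}e^{-\beta(r-\tau)}dL_a\le Ce^{\beta\sqrt\tau}\big(e^{-\alpha t_0}+e^{-(\beta+\alpha)\sqrt\tau}\big)\longrightarrow0. \tag{25}$$

Now shift $\tau$ to $0$, and pass to a subsequence along which $a$ converges. By (K), $k-ak^*$ tends to a solution $\kappa$ on $\mathbb R$ of the free equation. This solution is bounded for $t\le0$ by Proposition C.3, and it is $O(e^{\beta t})$ for $t\ge0$ by (14). So it contains only modes with $\gamma\le\operatorname{Re}\nu\le R$. No element of $\Sigma$ lies in this strip, and therefore $\kappa=a'e^{\beta t}\ell$ for some $a'$.

If the limit of $\beta$ is zero, then $k^*=\ell$ in the limit, and the limit of $k(0)$ is a positive multiple of $k^*$.

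If the limit of $\beta$ is positive, then $k\ge0$ forces $a'\ge0$. Suppose $a'>0$. Then a constant consumption $b\equiv a''$, with $a''$ fixed and above the limit of $a$, is feasible from time $0$ for all late members of the sequence. But by (25) and Jensen's inequality, $\int_0^\infty\beta e^{-\beta t}u_\sigma(b)\,dt\le u_\sigma(a+o(1))$. This contradicts optimality, so $a'=0$.

In both subcases $|k(0)/W(0)-k^*|\to0$, whereas this quantity equals $\eta$. ∎

If $\rho<\rho_*$, take $\gamma_0=\gamma$. The two results above then prove the stability assertion in Theorem 5.2(a).

**Proof of Theorem 5.2(b).** Fix $\gamma_0\in(\gamma_*,R)$, and let $\varepsilon$ correspond to $\eta_0$ in Proposition C.4. It suffices to show that, for all small $\beta$, every optimal path from a positive stock enters $\mathcal C_\varepsilon$.

Since $m$ is nonincreasing and $y_1\le m/\ell_1$, we have $b\ge b_0>0$ for some $b_0$ depending on the path. By (14), $W(t)\ge\int_t^\infty\beta e^{-\beta(r-t)}b\,dr\ge b_0$. Put

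$$F=\frac{\beta b+(R-\delta)zv^*}{W}\ge0 .$$

Then $(\log W)^{\cdot}=\beta-F$, so $\int_0^tF\le\beta t+\log(W(0)/b_0)$ for all $t$. Hence there is an interval of length $2\beta^{-1/2}$ on which $\int F\le4\sqrt\beta$. Shift its midpoint to $0$ and rescale so that $W(0)=1$. On this interval $|\log W|\le5\sqrt\beta$, and the integrals of $\beta b$ and $|z|$ are $O(\sqrt\beta)$. These bounds do not depend on the path.

Take any sequence of such paths with $\beta\to0$. By (K) with $a=0$, a subsequence of $k$ tends to a bounded solution on $\mathbb R$ of the free equation with $\gamma=R$, and this limit satisfies $kv^*\equiv1$. By nondegeneracy it equals $\ell$. Since also $k^*\to\ell$, we get $k(0)\in\mathcal C_\varepsilon$ for all late members. The sequence was arbitrary, so (b) follows. ∎

### C.4 Instability and cycles

**The case $\rho>\rho_*$ of (a).** There is $\nu\in\Sigma$ with $\gamma<\operatorname{Re}\nu<R$. It is not real, because $|\nu|\ge R$. Let $\zeta A=\zeta/\nu$ with $\zeta\ne0$, so that $\zeta v^*=0$. Start from $k(0)=k^*+\varepsilon\operatorname{Re}\zeta$. Suppose that an optimal path from this stock stays in $\mathcal C_{\eta_0}$, where we take $\gamma_0=\gamma$.

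Here $W(0)=1$, so $m(0)$ is comparable to 1 and Proposition C.3 applies. The function $\pi=\zeta y$ is bounded and satisfies

$$d\pi=(R-\nu)\pi\,dt-\nu\,\zeta w .$$

Since $\operatorname{Re}(R-\nu)>0$, integration from infinity gives $|\pi(0)|\le C|w|((0,\infty))$. By (20) and (18),

$$|\pi(0)|\le C\Lambda((0,T])\le C\int_{(0,\infty)}e^{-\beta t}dL_1\le C\varepsilon|\pi(0)| ,$$

with constants independent of $\varepsilon$. For small $\varepsilon$ this forces $\pi(0)=0$ and $dL_1=0$, that is, $z=0$ and $b=1$. By (16), $k=k^*+\varepsilon\operatorname{Re}(\zeta e^{(\nu-\gamma)t})$. This is unbounded, contrary to Proposition C.3. So every optimal path from $k(0)$ leaves $\mathcal C_{\eta_0}$.

**Cycles.** A periodic reference path satisfies (13), because $d(ky)=\beta(ky-by_1)\,dt$ and $ky$ is bounded. It is therefore optimal by Theorem 3.2(iii).

Suppose first that some $\nu\in\Sigma$ has $\operatorname{Re}\nu=\gamma$. This is the case when $\rho=\rho_*$. With $\zeta$ a left eigenvector as above and $\varepsilon$ small, take

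$$x=x^*+\varepsilon\operatorname{Re}(\zeta e^{(\nu-\gamma)t}),\qquad k=xA,\qquad b=1,\qquad y=v^* .$$

This is a periodic reference path with nonconstant $k$. Such paths exist arbitrarily close to the steady state and do not converge. This completes the proof of (a).

For (c), we may now suppose that no element of $\Sigma$ has real part $\gamma$. Take

$$y=v^*+\varepsilon\operatorname{Re}(\xi e^{(R-\nu)t}),\qquad b=y_1^{-1/\sigma}.$$

For small $\varepsilon$, this gives $w=0$, $y>0$ and $q>0$. The function $b$ is smooth, periodic and $O(\varepsilon)$-close to 1 in $C^n$. It is not constant, because $\xi_1\ne0$. The free equation has no purely imaginary exponent, so (22) with $b^\circ=b$ has a periodic solution $x=x^*+O(\varepsilon)$. With $k=xA$, this is the required optimal cycle. ∎

## References

[1] H. Atsumi, *The efficient capital programme for a maintainable utility level*, Review of Economic Studies, **36** (1969), 263–287.

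[2] J. Benhabib and K. Nishimura, *The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth*, Journal of Economic Theory, **21** (1979), 421–444.

[3] A. Calvia, F. Gozzi, M. Leocata, G. I. Papayiannis, A. Xepapadeas and A. N. Yannacopoulos, *An optimal control problem with state constraints in a spatio-temporal economic growth model on networks*, arXiv:2304.11568.

[4] D. Cass and K. Shell, *The structure and stability of competitive dynamical systems*, Journal of Economic Theory, **12** (1976), 31–70.

[5] S. Dasgupta and T. Mitra, *Intertemporal optimality in a closed linear model of production*, Journal of Economic Theory, **45** (1988), 288–315.

[6] G. Freni, F. Gozzi and C. Pignotti, *Optimal strategies in linear multisector models: value function and optimality conditions*, Journal of Mathematical Economics, **44** (2008), 55–86.

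[7] G. Freni, F. Gozzi and N. Salvadori, *A multisector "AK model" with endogenous growth: existence and characterization of optimal paths and steady states analysis*, working paper.

[8] G. Freni, F. Gozzi and N. Salvadori, *Endogenous growth in a multi-sector economy*, in N. Salvadori (ed.), The Theory of Economic Growth: A "Classical" Perspective, Edward Elgar, Cheltenham, 2003.

[9] G. Freni, F. Gozzi and N. Salvadori, *Existence of optimal strategies in linear multisector models*, Economic Theory, **29** (2006), 25–48.

[10] M. K. Jensen, *Global stability and the "turnpike" in optimal unbounded growth models*, Journal of Economic Theory, **147** (2012), 802–832.

[11] D. W. Jorgenson, *A dual stability theorem*, Econometrica, **28** (1960), 892–899.

[12] M. Kaganovich, *Sustained endogenous growth with decreasing returns and heterogeneous capital*, Journal of Economic Dynamics and Control, **22** (1998), 1575–1603.

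[13] L. W. McKenzie, *Turnpike theory*, Econometrica, **44** (1976), 841–865.

[14] J. A. Scheinkman, *On optimal steady states of n-sector growth models when utility is discounted*, Journal of Economic Theory, **12** (1976), 11–30.
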